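# Between Certain and Uncertain Inference with Indicative Conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Égré, Rossi and Sprenger derive two logics from Cooper's trivalent conditional: C for certain premises and the weaker U for uncertain premises. We ask what lies between them, considering substitution-invariant consequence relations on finite premise sets, in the language with ⊤ and ⊥. There is a largest extension of U strictly below C. It is nine-valued, it is axiomatized over U by one rule, and it contains every logic that agrees with U on inferences with at most one premise. It begins a descending chain of "$n$-world" logics converging to U, and every proper extension of U imposes a finite bound on the depth of exceptions. Between any two consecutive members of this chain lie continuum many logics. Finally, although C and U are coNP-complete, adding one suitable rule to U yields an intermediate logic that is 2EXPTIME-complete.

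## 1 Introduction and Overview

Égré, Rossi and Sprenger (2022) argue that one set of truth conditions for the indicative conditional supports two logics. Their logic C preserves probability one. Their logic U requires, in the case of a single premise, that the conclusion be at least as probable as the premise. Disputed principles such as Or-to-If and unrestricted Modus Ponens hold in C and fail in U.

Is there anything in between? A reader may accept U and yet wish to keep one further principle of C. She needs to know whether this commits her to all of C. A related question arises inside the account. The authors observe that probability preservation can be extended to several premises in different ways, and they choose one by its logical properties. How much freedom is there in that choice?

We answer both questions. A rule added to U yields all of C exactly when it has a counterexample with *two worlds*, one far more likely than the other. All remaining rules can be added together without collapse. Below the resulting logic there is a great deal of freedom: for every $n$, continuum many logics agree with U on all inferences with at most $n$ premises. Nevertheless U has a distinguished place. It is the strongest extension of single-premise probability preservation that allows exceptions to exceptions at every depth.

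The paper has three parts. The first sets up the tools: Section 2 recalls the semantics and Section 3 introduces inference with $n$ worlds. The second contains the results: Section 4 characterizes U by a maximality property, Section 5 gives the collapse criterion, and Section 6 treats the number and complexity of the intermediate logics. The third relates the results to earlier work (Section 7) and sums up (Section 8). Appendix A contains the proofs.

## 2 Truth Tables, Probability and Rules

The language has countably many variables, the constants $\top,\bot$, and the connectives $\neg,\wedge,\vee,\to$. Valuations, also called *worlds*, take values in $\{0,\frac12,1\}$. Negation sends $x$ to $1-x$. The quasi-conjunction $\wedge$ and the quasi-disjunction $\vee$ are classical on $\{0,1\}$ and have $\frac12$ as their neutral element. The conditional $A\to B$ has value $\frac12$ if $A$ has value $0$, and the value of $B$ otherwise. We write $A\le B$ if $v(A)\le v(B)$ for all $v$, and $A\equiv B$ if the values always agree.

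Let $A_T$ and $A_F$ be the sets of worlds where $A$ is true (value 1) and false (value 0). A credence function $c$ on worlds determines the probability
$$p(A)=\frac{c(A_T)}{c(A_T)+c(A_F)},$$
with $p(A)=1$ if the denominator vanishes. Premise sets are finite throughout. We take as definitions the trivalent characterizations in Égré, Rossi and Sprenger (2022, Propositions 1 and 4):

- $\Gamma\models_{\mathsf C}B$ iff every valuation that makes $B$ false makes some member of $\Gamma$ false.
- $\Gamma\models_{\mathsf U}B$ iff $\bigwedge\Delta\le B$ for some $\Delta\subseteq\Gamma$. The empty quasi-conjunction has value $\frac12$, which covers the case where $B$ is never false.

A *logic* is a reflexive, monotonic and transitive consequence relation closed under uniform substitution. Logics are compared as sets of inferences $\Gamma/B$, and the *trivial* logic contains them all. We write $\mathsf L+R$ for the least logic containing $\mathsf L$ and the rules $R$.

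Letters $a,b,\dots$ stand for *bivalent* formulas, those that never take the value $\frac12$. For instance, $A^+:=A\vee\bot$ and $A^-:=\neg A\vee\bot$ are bivalent, and they are true exactly on $A_T$ and $A_F$. So every set of valuations of finitely many variables is defined by a bivalent formula. Put
$$a\gg b:=(a\vee b)\to\neg b.$$
This formula is false where $b$ holds, true where $a\wedge\neg b$ holds, and indeterminate elsewhere. Hence every truth table is expressible, and $A\equiv A^+\gg A^-$.

A *flat rule* is a rule whose letters range over bivalent formulas. It abbreviates an ordinary schema: write $q^+$ for each letter, with distinct variables $q$. We also allow a *proviso* that some Boolean combination $t$ of the letters be false under every valuation, as long as $t$ is false when all letters are false. This too is only an abbreviation. Replacing each letter $a$ by $a\wedge\neg t$ gives a rule without proviso that has the same instances up to $\equiv$.

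## 3 Inference with $n$ Worlds: The Basic Idea

Suppose an agent entertains finitely many worlds, each far less likely than its predecessor. The probability of a sentence is then nearly settled by the first world where it has a classical value.

**Definition 1 (Valid Inference in $\mathsf U_n$).** A *ranking* is a nonempty finite sequence of valuations. It *rejects* $A$ if the first classical value of $A$ along the sequence is $0$, and otherwise it *accepts* $A$. A *counterexample* to $\Gamma/B$ is a ranking that accepts all of $\Gamma$ and rejects $B$. The logic $\mathsf U_n$ consists of the inferences with no counterexample of length at most $n$.

Repeating an entry, or deleting a later repetition, does not affect acceptance. Thus $\mathsf U_n$ is given by a matrix whose $3^n$ values are the $n$-tuples of truth values. We will often use two further facts. Initial segments of a ranking accept whatever the ranking accepts. And a ranking accepts $a\gg b$ iff its first $b$-world, if there is one, is strictly preceded by an $a$-world.

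The next proposition adapts familiar arguments of Adams (1975).

**Proposition 1 (Characterization of $n$-World Inference).**

1. $\mathsf U\subseteq\dots\subseteq\mathsf U_3\subseteq\mathsf U_2\subseteq\mathsf U_1=\mathsf C$, and $\mathsf U_{n+1}$ agrees with U on inferences with at most $n$ premises. In particular, $\mathsf U=\bigcap_n\mathsf U_n$ is a logic.
2. $\Gamma\models_{\mathsf U_n}B$ iff $1-p(B)\le\sum_{A\in\Gamma}(1-p(A))$ for every credence function concentrated on at most $n$ worlds.

## 4 From One Premise to Many

Call a logic *adequate* if it contains every U-valid inference with at most one premise. This only demands that it respect probability preservation in the uncontroversial case. It need not even allow us to conjoin two premises.

For $n\ge1$, consider the flat rule
$$\frac{\neg a_1\qquad a_1\to\neg a_2\qquad\cdots\qquad(a_1\wedge\dots\wedge a_{n-1})\to\neg a_n}{(a_1\wedge\dots\wedge a_n)\to\bot}\tag{$D_n$}$$
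The train will not be late; if it is late, I will not miss my connection; if it is late and I miss my connection, I will not be stranded. Rule $D_3$ concludes that it is impossible for all three things to go wrong. In general, $D_n$ excludes a sequence of $n$ successive exceptions. It turns out that every departure from U in the direction of strength incurs a commitment of this kind.

**Proposition 2 (Dichotomy for Adequate Logics).** Let $\mathsf L$ be an adequate logic and $n\ge1$. Exactly one of the following holds: $\mathsf L\subseteq\mathsf U_{n+1}$, or $\mathsf L$ contains $D_n$.

Since $D_n$ has $n$ premises and is invalid in U, Propositions 1 and 2 give:

**Corollary 1.** For $n\ge1$, $\mathsf U_{n+1}$ is the largest logic that agrees with U on inferences with at most $n$ premises.

**Corollary 2.** U is the largest adequate logic that contains no $D_n$. Every proper extension of U contains some $D_n$.

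Corollary 2 supports the multi-premise definition of U by a criterion that does not mention quasi-conjunction.

## 5 Collapse into Certain Inference

Over U, the rule $D_1$ erases the difference between the unlikely and the impossible. This locates the boundary between the two kinds of inference.

**Proposition 3 (Collapse Criterion).** For every logic $\mathsf L\supseteq\mathsf U$, exactly one of the following holds: $\mathsf L\subseteq\mathsf U_2$; $\mathsf L=\mathsf C$; $\mathsf L$ is trivial.

**Corollary 3.** For a set $R$ of C-valid rules, $\mathsf U+R=\mathsf C$ iff some member of $R$ has a two-world counterexample.

So principles that avoid collapse separately also avoid it jointly. On the other hand, by Proposition 1, every single-premise rule of C that fails in U leads to collapse. Table 1 applies the criterion to some standard principles, with $A,B,C$ ranging over all formulas.

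| Principle | Rule | First world | Second world |
|---|---|---|---|
| Modus Ponens | $A\to B,\ A\ /\ B$ | $(1,\frac12)$ | $(0,0)$ |
| Or-to-If | $\neg A\vee B\ /\ A\to B$ | $(0,1)$ | $(1,0)$ |
| Transitivity | $A\to B,\ B\to C\ /\ A\to C$ | $(0,1,1)$ | $(1,1,0)$ |
| Cautious Transitivity | $A\to B,\ (A\wedge B)\to C\ /\ A\to C$ | $(1,1,\frac12)$ | $(1,0,0)$ |
| OR | $A\to C,\ B\to C\ /\ (A\vee B)\to C$ | $(\frac12,0,1)$ | $(1,0,0)$ |

*Table 1: Two-world counterexamples, giving the values of $(A,B)$ or $(A,B,C)$. Each rule axiomatizes C over U.*

Whoever accepts U and insists on unrestricted Modus Ponens must therefore accept all of certain inference. The same holds for unrestricted OR and Cautious Transitivity, although their bivalent instances are valid in U.

What is the most one can add without collapse? Consider the flat rule
$$\frac{a_1\gg b\qquad\cdots\qquad a_n\gg b}{\big(\bigvee_{i<j}(a_i\wedge a_j)\big)\gg b}\tag{$K_n$}$$

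**Proposition 4 (Axiomatization of $n$-World Inference).** For $n\ge2$, $\mathsf U_n=\mathsf U+K_n$. Moreover, $\mathsf U_2$ results from adding to U the flat rule
$$a\to c,\ \ b\to c\ \ /\ \ (a\wedge b)\to c.\tag{Conjunctive Insistence}$$

Conjunctive Insistence says that if Bob will come if Alice does, and will come if Carol does, then he will come if both do. Over U, this one rule implies every rule that avoids collapse.

## 6 The Logics in Between

The results so far might suggest that the $\mathsf U_n$ are the only logics strictly between U and C. One principle surveyed by Égré, Rossi and Sprenger already shows otherwise, and there are many more.

**Proposition 5 (Number of Intermediate Logics).**

1. Adding unrestricted Conjunctive Sufficiency ($A,B\ /\ A\to B$) to U gives a logic properly contained in $\mathsf U_2$ and not contained in $\mathsf U_3$.
2. For every $n\ge2$, the subsets of $\mathbb N$, ordered by inclusion, embed into the logics between $\mathsf U_{n+1}$ and $\mathsf U_n$.

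Thus nothing lies between one world and two, while continuum many logics lie between two worlds and three. By counting, most of them are undecidable.

Logics obtained by adding finitely many rules are decidable, but they can be very hard. By the *consequence problem* of a logic we mean the problem of deciding whether a given inference belongs to it. For C and U this problem is coNP-complete: counterexamples are short by Proposition 1, and hardness is inherited from classical logic.

**Proposition 6 (Complexity of Intermediate Logics).** For every finite set $R$ of rules, the consequence problem of $\mathsf U+R$ is in 2EXPTIME. There is a single flat rule $\rho$ such that $\mathsf U+\rho\subseteq\mathsf U_2$ and the consequence problem of $\mathsf U+\rho$ is 2EXPTIME-complete under polynomial-time reductions.

The rule $\rho$ is artificial. It shows that a logic can share its truth tables, its theorems and its single-premise inferences with U, differ from U by one rule, and yet be provably intractable.

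## 7 Comparisons

On simple conditionals with bivalent components, U coincides with System P (Adams 1975; Kraus, Lehmann and Magidor 1990; Dubois and Prade 1994). Moreover, every rule is interderivable over U with a flat rule built from such conditionals. Substitute formulas $a\gg b$ for its variables and rewrite using $A\equiv A^+\gg A^-$; putting $q^+,q^-$ for $a,b$ recovers the original. Our results on extensions of U therefore also describe the extensions of P by schematic Horn rules.

The closest predecessor is accordingly Bezzazi, Makinson and Pino Pérez (1997). They exhibit particular Horn rules between preferential and monotonic inference: Conjunctive Insistence, whose name we keep, and a sequence of "$n$-monotony" rules similar in spirit to the $D_n$. Our propositions concern all possible rules. To our knowledge, the dichotomy, the maximality of Conjunctive Insistence, the axiomatization of the $\mathsf U_n$, and the results of Section 6 are new, also when read as results about P.

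Rankings and the comparison $a\gg b$ are standard tools. Lehmann and Magidor (1992) show that ranked models determine the same entailment relation as P and that it is coNP-complete. McGee (1981) proves that Adams's logic has no finite characteristic matrix (see also Schulz 2009). Corollary 1 adds that the approximations $\mathsf U_{n+1}$ are extremal among all logics, finite-valued or not. Greati, Marcelino and Rivieccio (2024) axiomatize Cooper's logic and prove its functional completeness in the presence of a classical constant. Rosella and Weiss (2026) study maximal elements in lattices of bivalent conditional logics, taken as sets of theorems. All logics between U and C have the same theorems.

Several techniques are borrowed. The substitution argument for Proposition 2 is of the kind used for splittings in lattices of logics. Rule $K_n$ has the shape of the weak aggregation principle of Schotch and Jennings (1980). Přenosil (2021a) uses splittings to study a related hierarchy of $n$-filters on Boolean algebras. Přenosil (2021b) obtains continuum many super-Belnap logics from graph homomorphisms, and Proposition 5 carries that idea over to conditionals. The simulation of machines by coordinatewise operations in Proposition 6 has a precedent in Kozik (2008).

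## 8 Conclusions

We summarize by topic.

**Collapse.** A C-valid rule turns U into C exactly when it has a two-world counterexample. The strongest extension of U short of C is given by Conjunctive Insistence.

**Uncertain Inference.** U is the strongest adequate logic that places no bound $D_n$ on the depth of exceptions.

**Intermediate Logics.** There are continuum many in each interval from $\mathsf U_{n+1}$ to $\mathsf U_n$ with $n\ge2$. Finitely axiomatized extensions of U are decidable in doubly exponential time, and some are complete for that class.

Our proofs use the expressive power that $\top$ and $\bot$ provide. We leave open how the picture changes in fragments without them.

## References

Adams, E. W. (1975). *The Logic of Conditionals*. Reidel.

Bezzazi, H., D. Makinson and R. Pino Pérez (1997). Beyond rational monotony: some strong non-Horn rules for nonmonotonic inference relations. *Journal of Logic and Computation* 7.

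Chandra, A. K., D. C. Kozen and L. J. Stockmeyer (1981). Alternation. *Journal of the ACM* 28.

Dubois, D. and H. Prade (1994). Conditional objects as nonmonotonic consequence relationships. *IEEE Transactions on Systems, Man, and Cybernetics* 24.

Égré, P., L. Rossi and J. Sprenger (2022). Certain and uncertain inference with indicative conditionals. arXiv:2207.08276.

Erdős, P. (1959). Graph theory and probability. *Canadian Journal of Mathematics* 11.

Greati, V., S. Marcelino and U. Rivieccio (2024). Axiomatizing the logic of ordinary discourse. arXiv:2405.03543.

Kozik, M. (2008). A finite set of functions with an EXPTIME-complete composition problem. *Theoretical Computer Science* 407.

Kraus, S., D. Lehmann and M. Magidor (1990). Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence* 44.

Lehmann, D. and M. Magidor (1992). What does a conditional knowledge base entail? *Artificial Intelligence* 55.

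McGee, V. (1981). Finite matrices and the logic of conditionals. *Journal of Philosophical Logic* 10.

Přenosil, A. (2021a). Filter classes of upsets of distributive lattices. arXiv:2111.09806.

Přenosil, A. (2021b). The lattice of super-Belnap logics. arXiv:2111.09818.

Rosella, G. and Y. Weiss (2026). Post completeness in conditional logic. arXiv:2607.21320.

Schotch, P. K. and R. E. Jennings (1980). Inference and necessity. *Journal of Philosophical Logic* 9.

Schulz, M. (2009). A note on two theorems by Adams and McGee. *Review of Symbolic Logic* 2.

## A Proofs of the Propositions

### Proposition 1 (Characterization of $n$-World Inference)

(1) Clearly $\mathsf U_{n+1}\subseteq\mathsf U_n$ and $\mathsf U_1=\mathsf C$. A ranking that accepts all of $\Delta$ accepts $\bigwedge\Delta$: at the first entry where some member is classical, none is false. A ranking that accepts $A$ also accepts every $B\ge A$. Hence $\mathsf U\subseteq\mathsf U_n$.

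Suppose $\Gamma\not\models_{\mathsf U}B$, and put $\Delta_1=\Gamma$. Given $\Delta_i$, choose $v_i$ with $v_i(\bigwedge\Delta_i)>v_i(B)$. No member of $\Delta_i$ is false at $v_i$. If $v_i(B)=0$, stop. Otherwise $v_i(B)=\frac12$ and some member of $\Delta_i$ is true at $v_i$. Continue with the strictly smaller set $\Delta_{i+1}=\{A\in\Delta_i:v_i(A)=\frac12\}$. The process stops after at most $|\Gamma|+1$ steps, and the resulting ranking accepts $\Gamma$ and rejects $B$.

(2) "⇒". Let $c$ be concentrated on a set $S$ of at most $n$ worlds. There is $\Delta\subseteq\Gamma$ such that $Q=\bigwedge\Delta$ satisfies $v(Q)\le v(B)$ for all $v\in S$. Otherwise the construction above, run inside $S$, would give a counterexample with at most $n$ distinct entries. We may assume $c(B_F)>0$. Since $c(Q_F)\ge c(B_F)$ and $c(Q_T)\le c(B_T)$,
$$1-p(B)\le\frac{c(Q_F)}{c(Q_T\cup Q_F)}\le\sum_{A\in\Delta}\frac{c(A_F)}{c(Q_T\cup Q_F)}\le\sum_{A\in\Delta}(1-p(A)).$$
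The last step uses $A_T\cup A_F\subseteq Q_T\cup Q_F$.

"⇐". Given a counterexample of length at most $n$ without repetitions, give its $i$th entry a credence proportional to $\varepsilon^i$. As $\varepsilon\to0$, the probability of each premise tends to 1 and that of $B$ tends to 0. ∎

### Proposition 2 (Dichotomy for Adequate Logics)

Put $b_0=\top$ and $b_i=a_1\wedge\dots\wedge a_i$. The *level* $\ell(v)$ of a valuation is the largest $i\le n$ such that $b_i$ is true at $v$. Up to $\equiv$, the premises of $D_n$ are $E_i=b_i\to\neg a_{i+1}$ for $0\le i<n$. The formula $E_i$ is indeterminate below level $i$, true at level $i$, and false above it. The conclusion is false at level $n$ and indeterminate elsewhere. So a ranking accepts the premises iff

> (∗) for each $i<n$, its first entry of level at least $i$, if any, has level exactly $i$.

A ranking with levels $0,1,\dots,n$ is therefore a counterexample to $D_n$, and the two alternatives exclude each other.

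Suppose $\mathsf L\not\subseteq\mathsf U_{n+1}$. Take $\Gamma/B$ in $\mathsf L$ with a counterexample $(v_0,\dots,v_j)$, $j\le n$. Passing to an initial segment, we may assume that $B$ is false at $v_j$ and indeterminate before.

*Case 1: $j=0$.* Replace each variable by $\top$, $\bot\to\top$ or $\bot$, according to its value at $v_0$. The premises become theorems of U and the conclusion becomes equivalent to $\bot$. Since $\bot\le A$ for every $A$, adequacy makes $\mathsf L$ trivial. So it contains $D_n$.

*Case 2: $j>0$.* Repeating $v_0$, we may assume $j=n$. For each variable $q$, let $\sigma(q)$ be a formula whose value at any $v$ is $v_{\ell(v)}(q)$. Then $v(\sigma A)=v_{\ell(v)}(A)$ for every $A$. In particular, $\sigma B$ is equivalent to the conclusion of $D_n$.

Let $A\in\Gamma$. If no $v_i$ makes $A$ false, then $\sigma A$ is a theorem of U. Otherwise the first classical value of $A$ is a 1, taken at some $i<n$, and then $E_i\le\sigma A$. By adequacy, the premises of $D_n$ entail every member of $\sigma\Gamma$ in $\mathsf L$. They therefore entail $\sigma B$, and hence the conclusion of $D_n$. ∎

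### Proposition 3 (Collapse Criterion)

The alternatives are exclusive, because C is nontrivial and contains $D_1$, which is not in $\mathsf U_2$.

Suppose $\mathsf L\not\subseteq\mathsf U_2$, so that $\mathsf L$ contains $D_1$. Let $\Gamma\models_{\mathsf C}B$. For $A\in\Gamma$ we have $A\le\neg A^-$, and $D_1$ then yields $A^-\to\bot$. The quasi-conjunction of these formulas is false where some premise is false, and indeterminate elsewhere. So it is $\le B$. This proves $\mathsf C\subseteq\mathsf L$. If the inclusion is proper, some inference of $\mathsf L$ has a one-world counterexample, and $\mathsf L$ is trivial by Case 1 above. ∎

### Proposition 4 (Axiomatization of $n$-World Inference)

*Soundness.* Let a ranking of length at most $n$ accept the premises of $K_n$. Its first $b$-world, if any, has at most $n-1$ predecessors, and each $a_i$ holds at one of them. So two of the $a_i$ hold at the same predecessor, and the conclusion is accepted.

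*Completeness.* Suppose $\Gamma/B$ is not in $\mathsf U+K_n$. Restrict attention to the variables occurring in it, and let $V$ be the finite set of their valuations. Let $\Theta$ contain one formula for each truth table on $V$ derivable from $\Gamma$ in $\mathsf U+K_n$. Then $\Theta\not\models_{\mathsf U}B$. Choose a shortest counterexample $(v_1,\dots,v_m)$ to $\Theta/B$. Its entries are distinct, and $B$ is false at $v_m$ and indeterminate before. It suffices to show $m\le n$.

Assume $m>n$. Let $z$ define $Z=V\setminus\{v_1,\dots,v_m\}$, let $b$ define $\{v_m\}$, and let $a_i$ define $Z\cup\{v_i\}$ for $i\le n$. We claim that $\Theta\models_{\mathsf U}a_i\gg b$. Otherwise some ranking accepts $\Theta$ and reaches $v_m$ before any member of $Z\cup\{v_i\}$. Cut it after the first occurrence of $v_m$ and delete repetitions. What remains uses only entries of the original ranking, omits $v_i$, and ends in $v_m$. It is a shorter counterexample to $\Theta/B$, which is impossible.

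Applying $K_n$, we find that $\Theta$ contains $z\gg b$ up to equivalence. But $(v_1,\dots,v_m)$ rejects this formula, a contradiction.

*Conjunctive Insistence.* Applied to $(a_1\vee b)\to\neg b$ and $(a_2\vee b)\to\neg b$, this rule yields $K_2$. It remains to see that it is valid in $\mathsf U_2$. Wherever its conclusion is false, so are both premises. If this happens at the first world, the premises are rejected. If it happens at the second, accepted premises are both true at the first, and then so is the conclusion. ∎

### Proposition 5 (Number of Intermediate Logics)

A *frame* is a finite set of points together with a set of nonempty finite sequences of points. Assigning a valuation to each point turns the sequences into rankings. The frame *validates* $\Gamma/B$ if, under every assignment where all these rankings accept $\Gamma$, they all accept $B$. The inferences validated by a frame form a logic. This logic contains $\mathsf U_{n+1}$ if all sequences have length $n+1$.

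We begin with (2). Fix $n\ge2$. Graphs are finite and loopless, and have at least one edge. For a graph $G$, the points of the frame $\mathcal F_G$ are $w_0,\dots,w_{n-3}$ (none if $n=2$), the vertices of $G$, and a point $e$. Its sequences are
$$(w_0,\dots,w_{n-3},u,u',e)$$
for all ordered pairs $(u,u')$ of adjacent vertices.

For a graph $H$, take a letter $c_x$ for each vertex $x$. Define $b_i$ and levels as in the proof of Proposition 2, now for the rule $D_{n-1}$. The rule $R_H$ is $D_{n-1}$ with the additional premises
$$\Big(\bigvee_{x\in X}c_x\Big)\gg b_{n-1}\qquad\text{for each set $X$ of vertices meeting every edge of $H$.}$$
Its proviso is that the $c_x$ are pairwise incompatible and each implies $b_{n-2}$.

Consider a counterexample to $R_H$, and its first entry of level $n-1$. By (∗), this entry is preceded by entries of each level $0,\dots,n-3$. Let $Y$ be the set of vertices $x$ such that $c_x$ holds at some earlier entry. By the additional premises, the complement of $Y$ cannot meet every edge. So $Y$ contains an edge $xy$, which gives two further entries, both of level $n-2$. The counterexample thus has length at least $n+1$, and $R_H\in\mathsf U_n$. If the length is exactly $n+1$, then by (∗) the last three entries are a $c_x$-world and a $c_y$-world, in some order, followed by a world of level $n-1$.

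Now suppose that $\mathcal F_G$ fails to validate $R_H$ under some assignment. One of its rankings is a counterexample, so $e$ has level $n-1$. Then all its rankings are counterexamples. Send each non-isolated vertex $u$ of $G$ to the unique $x$ such that $c_x$ holds at $u$, and isolated vertices anywhere. By the preceding paragraph, this is a graph homomorphism $G\to H$.

On the other hand, $\mathcal F_H$ does not validate $R_H$. Give $w_i$ level $i$, give $e$ level $n-1$, give each vertex level $n-2$, and make $c_x$ true exactly at the point $x$.

By Erdős (1959), for every $k$ there is a graph whose girth and chromatic number both exceed $k$. Let $G_0$ be a triangle, and let the girth and chromatic number of $G_{i+1}$ exceed the number of vertices of $G_i$. For $i<j$, there is no homomorphism $G_j\to G_i$, by the chromatic numbers. There is none in the other direction either: its image would be a forest, making $G_i$ two-colorable.

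Put $\mathsf L_I=\mathsf U_{n+1}+\{R_{G_i}:i\in I\}$ for $I\subseteq\mathbb N$. Then $\mathsf L_I\subseteq\mathsf U_n$. If $i\in I\setminus J$, the frame $\mathcal F_{G_i}$ validates $\mathsf L_J$ but not $\mathsf L_I$. Hence $\mathsf L_I\subseteq\mathsf L_J$ iff $I\subseteq J$.

(1) Suppose $(v_1,v_2)$ accepts $A$ and $B$. Since $v_1(A)\ne0$, we have $v_1(A\to B)=v_1(B)\ne0$. If this value is $\frac12$, then $B$, and hence $A\to B$, is not false at $v_2$. So Conjunctive Sufficiency is in $\mathsf U_2$. It is not in $\mathsf U_3$: let $(A,B)$ take the values $(1,\frac12)$, $(0,1)$, $(1,0)$ in turn.

Finally, take $n=2$ and let $G$ be a single edge. If both $(u,u',e)$ and $(u',u,e)$ accept $A$, then $A$ is false at neither $u$ nor $u'$. So $A\to B$ agrees with $B$ at these points, and it is false at $e$ only if $B$ is. Thus $\mathcal F_G$ validates Conjunctive Sufficiency. It does not validate $R_G$, which belongs to $\mathsf U_2$. ∎

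### Proposition 6 (Complexity of Intermediate Logics)

**Upper bound.** Let $\Gamma/B$ have $k$ variables. In any derivation we can replace all other variables by $\top$. So it suffices to close $\Gamma$ under U and $R$ within the $3^{3^k}$ truth tables in these variables. As $R$ is fixed, its number of instances is polynomial in $3^{3^k}$. A U-step can be tested in time polynomial in $3^{3^k}$ by the construction in Proposition 1, which either produces a counterexample or reaches a set with $\bigwedge\Delta_i\le B$. The closure is reached after at most $3^{3^k}$ rounds.

**Lower bound.** A *clause* is a pair $(t,g)$ of terms built by $\cap$ and $\cup$ from set variables and constants. We call $t$ its *test* and $g$ its *output*. Fix finitely many clauses. An *instance* specifies a finite ground set, subsets interpreting the constants, some subsets called *generators*, and a *target* subset. The *generated* sets form the least family that contains the generators and contains $g(\bar X)$ whenever the sets $\bar X$ belong to it and $t(\bar X)=\emptyset$. The instance is *positive* if the target includes a generated set.

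We first simulate a machine by clauses whose variables, outputs and generators carry sorts. We then remove the sorts and the constants, and finally translate the clauses into a rule.

*Step 1: Simulating a machine.* Alternating exponential space equals 2EXPTIME (Chandra, Kozen and Stockmeyer 1981). Fix a one-tape alternating machine for a 2EXPTIME-complete language that stays within $2^{m+1}$ cells, where $m\ge1$ is polynomial in the input length. We may assume that universal steps have two successors and change only the state, and that there is one accepting halting configuration, with blank tape and the head on the first cell.

Write configurations as cyclic words of length $2^{m+1}$ over a fixed alphabet $\Lambda$, recording the state in the scanned cell. The transitions give finitely many *instructions* $(s;s_1,s_2)$ with $s,s_1,s_2\in\Lambda^2$. Here $s$ contains the scanned cell, and $s_1,s_2$ replace it in the two successors. For an existential choice, $s_1=s_2$. Define *good* words inductively. The accepting halting configuration is good. A word containing $s$ is good if replacing that occurrence by $s_1$ and by $s_2$ gives two good words. The machine accepts iff the initial configuration is good.

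The ground set $W$ is the disjoint union of
$$T=\{0,\dots,2^{m+1}-1\}\times\Lambda,\qquad O=\{o_1,\dots,o_m\},\qquad O'=\{o'_1,\dots,o'_m\}.$$
We identify a word with its graph, a subset of $T$. For $\epsilon\in\{0,1\}$, the $\epsilon$-*address* of cell $j$ is the $m$-bit number $\lfloor(j+\epsilon)/2\rfloor\bmod2^m$. The two cells with a given $\epsilon$-address form an $\epsilon$-*window*. Every pair of cyclically adjacent cells is an $\epsilon$-window for some $\epsilon$. For $s=\lambda\mu$, put
$$[s]_\epsilon=\{(j,\lambda):j+\epsilon\text{ even}\}\cup\{(j,\mu):j+\epsilon\text{ odd}\}.$$
This is the word that reads $s$ in every $\epsilon$-window.

There are five sorts: *word*, $\mathit{in}_0$, $\mathit{in}_1$, $\mathit{out}_0$, $\mathit{out}_1$. The only generator of sort *word* is the accepting halting configuration. The target is the initial configuration, and only sets of sort *word* count towards it. The generators of sorts $\mathit{in}_\epsilon$ and $\mathit{out}_\epsilon$ are, for $1\le i\le m$ and $\beta\in\{0,1\}$, the sets
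$$\{(j,\lambda)\in T:\text{bit $i$ of the $\epsilon$-address of $j$ is }\beta\}\ \cup\ (O\setminus\{o_i\})\ \cup\ \{o'_i\}.$$
Each of these four sorts has a clause combining two sets $X,Y$ of that sort into a third. Its test is $X\cap Y\cap O'$. Its output is
$$(X\cap Y)\cup\big((X\cup Y)\cap O'\big)\ \text{ for }\mathit{in}_\epsilon,\qquad(X\cap Y)\cup\big((X\cup Y)\cap(O'\cup T)\big)\ \text{ for }\mathit{out}_\epsilon.$$

By induction, the generated sets of sort $\mathit{in}_\epsilon$ correspond exactly to the choices of address bits on a nonempty set $I\subseteq\{1,\dots,m\}$. Such a set consists of the $o'_i$ with $i\in I$, the $o_i$ with $i\notin I$, and all letters in the cells matching the chosen bits. The same holds for $\mathit{out}_\epsilon$, with the part in $T$ complemented. So the generated sets of these sorts that miss $O$ represent exactly the $\epsilon$-windows and their complements, respectively.

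For each instruction $(s;s_1,s_2)$ and each $\epsilon$, add a clause with variables $X_1,X_2$ of sort *word*, $P$ of sort $\mathit{in}_\epsilon$, and $Q$ of sort $\mathit{out}_\epsilon$. Its test is
$$\big((P\cup Q)\cap O\big)\ \cup\ (P\cap Q\cap T)\ \cup\ \bigcup_{i=1,2}\big(X_i\cap P\cap(T\setminus[s_i]_\epsilon)\big),$$
where $T\setminus[s_i]_\epsilon$ counts as a constant. Its output, of sort *word*, is
$$\big((X_1\cup X_2)\cap Q\big)\cup(P\cap[s]_\epsilon).$$
The test is empty iff $P$ represents a window, $Q$ represents the complement of the same window, and $X_i$ has no letters there other than those of $s_i$. The output reads $s$ in the window and equals $X_1\cup X_2$ outside it.

It follows that every good word is generated. Conversely, by induction, every generated set of sort *word* has at least one letter in each cell, and is good if it has exactly one in each cell. For if the output is a word, then $X_1$ and $X_2$ agree with it outside the window and read $s_1$ and $s_2$ inside. They are therefore words, and good by the induction hypothesis. Hence the instance is positive iff the machine accepts.

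*Step 2: Removing sorts.* Add a point $z_\tau$ for each sort $\tau$, and one more point $*$. Represent a set $X$ of sort $\tau$, including the target, by $X\cup\{z_\tau,*\}$. Replace each test $t$ by the union of $t\cap W$ and all terms $X\cap\{z_\tau\}$ where $X$ is a variable of the clause and $\tau$ is not its sort. Replace an output $g$ of sort $\tau$ by $(g\cap W)\cup\{z_\tau,*\}$. The unsorted clauses generate exactly the representatives of the sets generated before.

Partition the enlarged ground set $W'$ into the following *blocks*: $O$; $O'$; the six new singletons; and the sets $\{(j,\lambda):j\equiv\epsilon\bmod2\}$ for each $\lambda$ and $\epsilon$. The blocks are nonempty, their number $r$ does not depend on the input, and every constant is a fixed union of blocks. Number them $M_2,\dots,M_{r+1}$.

*Step 3: Removing constants.* Let $N=2r+3$, so that cyclic distances in $\mathbb Z_N$ range from $0$ to $r+1$. Pass to the ground set $W'\times\mathbb Z_N$, replacing each generator and the target by its product with $\mathbb Z_N$. Add new generators $H_u$ for $u\in\mathbb Z_N$, defined as follows: for $w\in M_d$, the point $(w,u)$ belongs to $H_u$ and $H_{u+d}$ and to no other new generator. Then $H_u$ and $H_{u'}$ are disjoint iff $u-u'=\pm1$, and
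$$\bigcup_u(H_u\cap H_{u+d})=M_d\times\mathbb Z_N\qquad(2\le d\le r+1).$$
Give each clause new variables $Y_u$ for $u\in\mathbb Z_N$. Replace $M_d$ throughout by $\bigcup_u(Y_u\cap Y_{u+d})$, and take the union of the test with $\bigcup_u(Y_u\cap Y_{u+1})$. No constants remain.

We claim that the generated sets are now the $H_u$ and the products $X\times\mathbb Z_N$ with $X$ generated in Step 2. Taking $Y_u=H_u$ shows that all these sets are generated. Conversely, consider a successful application of a clause to such sets. A product meets every product and every $H_u$, since it includes $\{*\}\times\mathbb Z_N$. Consecutive $Y_u$ are disjoint, so $Y_u=H_{h(u)}$ for an endomorphism $h$ of the $N$-cycle. As $N$ is odd and all proper subgraphs of the cycle are bipartite, $h$ is an automorphism. It preserves distances, so the term replacing $M_d$ denotes $M_d\times\mathbb Z_N$.

By the tests added in Step 2, the value of each old variable must then miss some $\{z_\tau\}\times\mathbb Z_N$. Every $H_u$ meets all of these sets, so the old variables denote products. The application therefore mirrors one from Step 2, which proves the claim. For the same reason, no $H_u$ is included in the target. So positivity is unchanged.

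*Step 4: From clauses to a rule.* Code the points of the ground set by bit strings of a fixed polynomial length, writing cell numbers in binary. Strings that code no point belong to no generator, and hence to no generated set. Take one bivalent letter for each bit. There are polynomially many generators, and each generator and the target is defined by a Boolean formula computable in polynomial time. Indeed, their definitions involve only parities, bits of $j$ and $j+1$, and explicit lists of polynomial length. Write $\hat X$ for a formula defining $X$, and let $b$ be a further letter. Consider the inference
$$\{\hat X\gg b:X\text{ a generator}\}\ \ /\ \ \widehat{\mathrm{target}}\gg b.\tag{†}$$

With each clause $(t,g)$ from Step 3, in $k$ variables, associate the flat rule
$$a_1\gg b',\ \dots,\ a_k\gg b'\ \ /\ \ g(\bar a)\gg b',\qquad\text{provided $t(\bar a)$ is always false,}$$
reading $\cap,\cup$ as $\wedge,\vee$. The proviso has the permitted form because $t$ has no constants. These rules form a finite set $R_0$ that does not depend on the input. We claim that (†) is in $\mathsf U+R_0$ iff the instance is positive.

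"⇐". By induction, $\hat X\gg b$ is derivable for every generated $X$. If $X\subseteq Y$, then $(\hat X\gg b)\le(\hat Y\gg b)$. So the conclusion follows.

"⇒". For each string $w$, fix a valuation $v_w$ that spells out $w$ and makes $b$ false. Fix also a valuation $v_*$ that makes $b$ true. Let $\Theta$ be the set of formulas $A$ such that

- $A$ is false at no $v_w$, and
- if $A$ is false at $v_*$, then $\{w:v_w(A)=1\}$ includes a generated set.

The premises of (†) are in $\Theta$, and its conclusion is in $\Theta$ only if the instance is positive. It remains to show that $\Theta$ is closed under U and under all instances of $R_0$.

The set $\Theta$ contains all formulas that are never false, and it is closed upwards under $\le$. A quasi-conjunction of members of $\Theta$ is false at no $v_w$. If it is false at $v_*$, so is some conjunct, and it is true at every $v_w$ where that conjunct is true. Hence $\Theta$ is closed under U.

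Now take an instance of a rule in $R_0$ with premises $a_i\gg b'$ in $\Theta$. Then $b'$ holds at no $v_w$. If $b'$ also fails at $v_*$, the conclusion is in $\Theta$. Otherwise each set $S_i=\{w:v_w(a_i)=1\}$ includes a generated set $X_i$. Terms are monotone, so the proviso gives $t(\bar X)\subseteq t(\bar S)=\emptyset$. Therefore $g(\bar X)$ is a generated subset of $g(\bar S)$, and the conclusion is again in $\Theta$. This proves the claim, so $\mathsf U+R_0$ is 2EXPTIME-hard.

To obtain one rule, write the members of $R_0$ with disjoint letters. Let $\rho$ have all their premises and provisos, and the quasi-conjunction of their conclusions. It is derivable in $\mathsf U+R_0$. Conversely, put $\bot$ for the letters of all members but one. Their provisos then hold, and their premises and conclusions become equivalent to $\bot\gg\bot$. This formula is constantly $\frac12$, so it is a theorem and is neutral for $\wedge$. We thus recover the remaining member, and $\mathsf U+\rho=\mathsf U+R_0$.

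Finally, (†) is always C-valid, since its premises and its conclusion are all false exactly where $b$ holds. The machine rejects some input, so $\mathsf U+\rho$ does not contain C. By Proposition 3, $\mathsf U+\rho\subseteq\mathsf U_2$. ∎
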